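# How Far from an Ellipsoid Can a Tractable Trust Region Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-free algorithms that solve the large-scale trust-region subproblem globally are designed for an ellipsoidal constraint. This paper shows that the restriction is forced, up to a factor that we determine. Let the trust region be the unit ball of an arbitrary norm on $\mathbb R^n$. If a randomized method solves every normalized subproblem to accuracy $1/(600\ln n)$ with $k$ matrix-vector products, then the region is within Banach–Mazur distance $O(k\ln^7 n)$ of an ellipsoid. The linear dependence on $k$ is optimal up to logarithmic factors: for every $D\le\sqrt n$ we construct a region at distance at least $D/3$ on which $D(\ln n)^{O(1)}$ products suffice, when other arithmetic is not counted. We also prove a conditional result for running time. If 3-SAT with $m$ clauses requires circuits of size $2^{m^{\Omega(1)}}$, then a family of well-scaled regions admits a fully polynomial approximation scheme only if it stays within polylogarithmic distance of ellipsoids.

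## 1 Introduction

A trust-region method computes its step by minimizing a quadratic model over the ball of a norm,

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\qquad\text{s.t.}\quad \|x\|\le\Delta, \tag{1}$$

where $A=A^T\in\mathbb R^{n\times n}$ may be indefinite. By scaling we take $\Delta=1$, and we denote the feasible set by $K$.

When $K$ is an ellipsoid, this nonconvex problem can be solved globally. Moré and Sorensen [11] do so with Cholesky factorizations. Sorensen [17] and Rendl and Wolkowicz [14] use a parameterized eigenvalue problem and require only products with $A$. Santos and Sorensen [15], whose paper is our starting point, treat the hard case within the same matrix-free iteration as the general case. It is now known that $O(\varepsilon^{-1/2}\ln n)$ products give accuracy $\varepsilon$, hard case included [5]; see also [7].

All of these methods depend on the ellipsoid, although applications often suggest other shapes. One would like to know whether some very different norm admits a comparable method.

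The purpose of this work is to answer that question for all norms at once. Let $d(K)$ be the least $d$ such that $\mathcal E\subset K\subset d\,\mathcal E$ for a centered ellipsoid $\mathcal E$. John's theorem gives $d(K)\le\sqrt n$. Normalize the problem so that $|x^TAy|\le1$ and $|g^Tx|\le1$ on $K$. Our main result is that a randomized method attaining accuracy $\varepsilon\le1/600$ on all such problems with $k$ products can exist only if

$$d(K)\le C\,\varepsilon^{-6}\,k\,n^{100\varepsilon}\ln n, \tag{2}$$

where $C$ is an absolute constant. In particular, a number of products polynomial in $\ln n$ and $1/\varepsilon$ forces $d(K)\le(\ln n)^{O(1)}$. No complexity assumption is needed, and the method may do unlimited computation between products.

Since $n$ products always suffice and $d(K)\le\sqrt n$, one might expect $\sqrt k$ in place of $k$ in (2). This is false. We give a new algorithm, economical in products but not in other arithmetic, which shows that the factor $k$ is correct up to logarithms. Finally, we prove that under a circuit lower bound for 3-SAT, time polynomial in $n$ and $1/\varepsilon$ also forces $d(K)\le(\ln n)^{O(1)}$, even when $A$ is given explicitly. For this last result, $K$ is assumed to lie between the Euclidean balls of radii $1/n$ and $n$.

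Earlier lower bounds on matrix-vector products treat Euclidean problems such as eigenvectors [16] and linear systems [6]. For the particular norms $\ell_p$, there are sketching lower bounds [9] and hardness of approximation results; see [3] and [2]. The closest work on general norms is that of Bhattiprolu, Lee and Naor [4]. Under complexity assumptions, they show that constant-factor approximation of quadratic maxima in polynomial time requires a slowly growing type 2 constant. That condition does not bound $d(K)$: the $\ell_4$ ball has bounded type 2 constant and distance $n^{1/4}$. We know of no earlier result that derives closeness to an ellipsoid from the existence of a solver.

The paper is organized as follows. In §2 we define the model and find two structures, one of which must be present when $d(K)$ is large. The algorithm is presented in §3. Inequality (2) is proved in §4, and running time is treated in §5. Conclusions are given in §6.

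## 2 Structure of the Problem

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants whose values may change. We write $X=(\mathbb R^n,\|\cdot\|)$, and $X^*$ for the dual space with norm $\|y\|_*=\max_{x\in K}y^Tx$. The Euclidean norm is $|\cdot|$, the $\ell_p$ norm is $|\cdot|_p$, and its unit ball is $B_p$. The letter $\gamma$ denotes a standard Gaussian vector and $\xi$ an independent vector of independent uniform signs. The optimal value of (1) is $\psi_*$.

Problem (1) is *normalized* if $|x^TAy|\le1$ and $|g^Tx|\le1$ for all $x,y\in K$. A *$(k,\varepsilon)$-method for $K$*, with $k\ge1$, is a randomized procedure that knows $K$ and $g$, makes at most $k$ adaptively chosen exact products with $A$, and returns $x\in K$. For every normalized problem, it must achieve $\psi(x)\le\psi_*+\varepsilon$ with probability at least $2/3$.

For a bounded symmetric set $T$, put $\omega(T)=\mathbb E\sup_{t\in T}\gamma^Tt$ and $\operatorname{rad}(T)=\sup_{t\in T}|t|$. We use the Chevet–Gordon inequality and the matrix deviation inequality [20, §§8.7, 9.1]. If $G$ has independent $N(0,1)$ entries, and $S$ has $N$ rows and independent $N(0,1/N)$ entries, they state that

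$$\mathbb E\sup_{t\in T,\,t'\in T'}t^TGt'\le\omega(T)\operatorname{rad}(T')+\omega(T')\operatorname{rad}(T), \tag{3}$$

$$\mathbb E\sup_{t\in T}\big|\,|St|-|t|\,\big|\le C\,\omega(T)/\sqrt N. \tag{4}$$

We call such an $S$ a *sketch*.

The Gaussian type 2 and cotype 2 constants of a normed space $Z$ are the least numbers $T_2(Z)$ and $C_2(Z)$ such that

$$C_2(Z)^{-2}\sum_i\|z_i\|^2\le\mathbb E\Big\|\sum_i\gamma_iz_i\Big\|^2\le T_2(Z)^2\sum_i\|z_i\|^2$$

for all finite families $z_i\in Z$.

**Lemma 1:** *We have $d(K)\le T_2(X^*)\,C_2(X^*)$ and $C_2(X^*)\le T_2(X)$. In a space of dimension $n$, both constants are attained within an absolute factor on families of $n$ vectors.*

**Proof:** The first inequality is Kwapień's theorem [10] and the second is the standard duality; see [19] for their Gaussian forms. For the last statement see [18]. □

Thus a large distance makes one of two constants large. A large type constant produces an almost isometric copy of $\ell_p^m$. This is a theorem of Pisier [13]. We repeat his argument in a simplified form, because we need polynomial dependence on $1/(2-p)$.

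**Lemma 2:** *Let $\dim Z=n$, $0<\eta\le1/6$, $1/p=1/2+\eta$ and $0<\delta\le1/2$. If*

$$T_2(Z)\ge C\sqrt m\;n^{\eta}/(\eta\delta^2),$$

*then there is a linear map $Y:\mathbb R^m\to Z$ with $(1-\delta)|a|_p\le\|Ya\|\le|a|_p$ for all $a$.*

**Proof:** By Lemma 1 and the equivalence of Gaussian moments, there are $n$ vectors with $\sum\|z_i\|^2=1$ and $\mathbb E\|\sum\gamma_iz_i\|\ge cT_2(Z)$. Hölder's inequality gives $\mathbb E(\sum|\gamma_i|^p\|z_i\|^p)^{1/p}\le n^\eta$. Fixing suitable values of the $|\gamma_i|$ and rescaling, we obtain nonzero vectors $x_i$ with

$$\sum\|x_i\|^p=1,\qquad \mathbb E\Big\|\sum\xi_ix_i\Big\|\ge cT_2(Z)n^{-\eta}.$$

Let $V$ take each value $\pm x_i/\|x_i\|$ with probability $\|x_i\|^p/2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one. Put $W=\sum_j\Gamma_j^{-1/p}V_j$, where the $V_j$ are independent copies of $V$. This is the LePage series of a symmetric $p$-stable vector. Hence, for independent copies $W_l$, the sum $\sum a_lW_l$ has the law of $|a|_pW$.

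Splitting the process according to the index $i$ shows that $W$ has the law of $\sum\theta_ix_i$, where the $\theta_i$ are independent copies of $\sum_j\xi_j\Gamma_j^{-1/p}$. Jensen's inequality gives $\mathbb E|\theta_i|\ge\mathbb E\Gamma_1^{-1/p}\ge1$, and then

$$\mu:=\mathbb E\|W\|\ge cT_2(Z)n^{-\eta}.$$

Define $Ye_l=\sum_jj^{-1/p}V_{lj}$ for $l\le m$, with independent copies $V_{lj}$ of $V$. For $j\ge3$,

$$|\Gamma_j^{-1/p}-j^{-1/p}|\le j^{-1/p}\,|j/\Gamma_j-1|,\qquad \mathbb E(j/\Gamma_j-1)^2=\frac{j+2}{(j-1)(j-2)}.$$

For $j=1,2$ we have $\mathbb E\Gamma_j^{-1/p}\le C$, since $p\ge3/2$. Therefore $\sum_j\mathbb E|\Gamma_j^{-1/p}-j^{-1/p}|\le C/\eta$. For $|a|_p=1$ it follows that

$$\big|\,\mathbb E\|Ya\|-\mu\,\big|\le C|a|_1/\eta\le C\sqrt m/\eta\le\delta\mu/6.$$

Changing $V_{lj}$ changes $\|Ya\|$ by at most $2|a_l|j^{-1/p}$, and the squares of these numbers sum to at most $C/\eta$. By the bounded differences inequality, $\|Ya\|$ deviates from its mean by more than $\delta\mu/6$ with probability at most $2\exp(-c\eta\delta^2\mu^2)$.

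The $\ell_p$ sphere has a $\delta/6$-net with at most $(18/\delta)^m$ points. By the hypothesis and a union bound, some $Y$ satisfies $|\,\|Ya\|/\mu-1|\le\delta/3$ on the net. The usual approximation argument shows that the minimum of $\|Ya\|$ on the sphere is at least $1-\delta$ times its maximum. Rescaling $Y$ completes the proof. □

A large cotype constant produces many long vectors whose Gaussian combination is short. The proof uses the greedy basis of Dvoretzky and Rogers.

**Lemma 3:** *There are $\beta\ge c\,C_2(X^*)/\ln n$, an integer $m\ge c\beta^2$ and a linear map $Y:\mathbb R^m\to X^*$ such that*

$$\|Ye_i\|_*\ge1\ \text{ for all } i,\qquad\|Ya\|_*\le\sqrt2\,|a|,\qquad\mathbb E\|Y\gamma\|_*\le\sqrt{2m}/\beta.$$

**Proof:** By Lemma 1 there is $Y_0:\mathbb R^n\to X^*$ with $\mathbb E\|Y_0\gamma\|_*^2=1$ and $(\sum\|Y_0e_i\|_*^2)^{1/2}\ge cC_2(X^*)$. Choose $u_j$ to maximize $\|Y_0u\|_*$ over unit vectors orthogonal to $u_1,\dots,u_{j-1}$, and call the maximum $b_j$. Let $\beta=\max_j\sqrt j\,b_j$, attained at $j=J$.

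Let $P_l$ project onto the span of the $u_j$ with $2^l\le j<2^{l+1}$. Then $\|Y_0e_i\|_*\le\sum_lb_{2^l}|P_le_i|$, so

$$cC_2(X^*)\le\sum_lb_{2^l}2^{l/2}\le\beta(1+\log_2n).$$

Let $Y$ have the columns $Y_0u_j/b_J$ for $J/2\le j\le J$. There are $m\ge J/2$ of them, and $b_J\le b_j\le\sqrt2\,b_J$ in this range. This gives the first two inequalities. The third follows from $\mathbb E\|Y\gamma\|_*\le1/b_J=\sqrt J/\beta$. Since $\mathbb E\|Y\gamma\|_*\ge\mathbb E|\gamma_1|$, we also have $m\ge c\beta^2$. □

## 3 The Algorithm

We shall see in §4 that a method with $k$ products limits each of $T_2(X^*)$ and $C_2(X^*)$ to about $\sqrt k$. Here we build a region in which two such defects multiply in the distance, while their costs in products only add.

### 3.1 The Trust Region

Fix an integer $1\le D\le\sqrt n$ and put $s=\sqrt D$. Let $h_1,\dots,h_n$ be an orthonormal basis with $|h_i|_\infty\le\sqrt{2/n}$, such as the discrete cosine basis. Define

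$$K_0=\{x:|x|\le1,\ |x|_\infty\le1/s\},\qquad K_1=\operatorname{conv}\{\pm sh_i\},\qquad K=K_0+K_1. \tag{5}$$

Then $\|h_i\|\le1/s$. Every $x\in K$ has $|x|_\infty\le1/s+s\sqrt{2/n}\le3/s$, so $\|e_i\|\ge s/3$. Suppose that $x^TWx\le\|x\|^2\le d^2x^TWx$ for all $x$. Computing the trace of $W$ in the two bases gives $ns^2/9\le d^2\operatorname{tr}W\le d^2n/s^2$. Hence

$$d(K)\ge D/3. \tag{6}$$

In the rest of this section the problem is normalized, and $\varepsilon$ is below a small absolute constant. We assume $n\ge CD/\varepsilon^2$, since otherwise we can afford to read all of $A$.

### 3.2 Deflation

Every subspace of dimension $j$ contains a unit vector $z$ with

$$|z|_\infty\le j^{-1/2}. \tag{7}$$

Indeed, a vertex of its intersection with $B_\infty$ has at least $j$ coordinates of modulus one. So every subspace of dimension $D$ contains a unit vector of $K_0$. Consequently $A$ has fewer than $D$ eigenvalues above $1$ and fewer than $D$ below $-1$.

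We remove these eigenvalues by randomized subspace iteration, whose analysis is standard (cf. [12]).

**Lemma 4:** *Let $B$ be positive definite of order at most $n$, with $\ell$-th largest eigenvalue $\beta_\ell$, and let $0<\delta\le1/2$. Let $\Omega$ be Gaussian with $\ell$ columns, $t=\lceil C\delta^{-1}\ln(n/\delta)\rceil$, and $Z=\operatorname{range}(B^t\Omega)$. With probability at least $0.99$, the Rayleigh quotient of $B$ is at least $(1-\delta)\beta_\ell$ on $Z$ and at most $(1+\delta)\beta_\ell$ on $Z^\perp$.*

**Proof:** Scale so that $\beta_\ell=1$, and split the eigenbasis after the first $\ell$ vectors. Then $Z$ is the graph of $B_2^t\Omega_2\Omega_1^{-1}B_1^{-t}$, and $\Omega_2\Omega_1^{-1}$ has norm at most $Cn$ with probability $0.99$. A unit vector of $Z$ therefore has a component of length at most $Cn(1-\delta/2)^t$ on the eigenvalues below $1-\delta/2$. A unit eigenvector with eigenvalue $\beta_i>1+\delta/2$ lies within $Cn\beta_i^{-t}$ of $Z$. These two estimates give the two claims. □

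Apply Lemma 4 to $A^2+I$ with $\ell=2D$ and $\delta=1/2$. Since $\beta_\ell\le2$, we obtain $Z_1$ such that $|Az|\le\sqrt2|z|$ on $Z_1^\perp$.

Apply it again to the compression of $2I-A$ to $Z_1^\perp$, whose eigenvalues lie in $(0,4)$, with $\ell=\lceil D/\varepsilon^2\rceil+2$ and $\delta=\varepsilon$. Call the result $Z_2$, and let $\nu$ be the largest Ritz value of $A$ on $Z_2$. The Rayleigh quotient of $A$ is then at least $\nu-8\varepsilon$ on $(Z_1+Z_2)^\perp$.

Let $P$ be the orthogonal projector onto $Z_1+Z_2$, compute $AP$, and put

$$\lambda=\min\{0,\nu-8\varepsilon\},\qquad M=(I-P)(A-\lambda I)(I-P)+\varepsilon I.$$

Then $|\lambda|\le C$ and $\varepsilon I\preceq M\preceq CI$. As in the convex reformulation of the Euclidean problem [8], we shift the objective:

$$F(x,v)=2\psi(x+v)+\lambda(1-|x|^2)+\varepsilon|x|^2.$$

With $u=Px$, expansion gives $F(x,v)=x^TMx+2b^Tx+\kappa$, where

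$$b=A(u+v)+g,\qquad\kappa=v^TAv+2g^Tv-u^TAu+\lambda(1-|u|^2).$$

Let $\rho=1+\varepsilon$. For $u\in PK_0$ and $v\in K_1$, consider the convex problem

$$\phi(u,v)=\min\{F(x,v):x\in\rho K_0,\ Px=u\}. \tag{8}$$

We have $|F|\le C$ on $\rho K_0\times K_1$. Since $\lambda\le0$, we also have

$$\inf\phi\le2\psi_*+\varepsilon. \tag{9}$$

### 3.3 Sketching

There are too many problems (8) to solve one at a time. We estimate all of their values together, beginning with the only unknown term of $\kappa$. The first step of the next proof is the usual stable recovery argument of compressed sensing.

**Lemma 5:** *With $C\varepsilon^{-2}D\ln n$ products one can, with probability at least $0.98$, determine $v^TAv$ within $\varepsilon$ for all $v\in K_1$.*

**Proof:** Put $y_i=sAh_i$. It suffices to estimate every $sh_j^Ty_i$ within $\varepsilon$. Normalization places $y_i$ in the polar of $K_0$, which is $\operatorname{conv}(B_2\cup sB_1)$. Fix decompositions $y_i=y_i'+y_i''$ with $|y_i'|\le1$ and $|y_i''|_1\le s$.

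Take independent sketches $S_1,S_2$ with $N=\lceil C\varepsilon^{-2}D\ln n\rceil$ rows. Computing $S_1A$ and $S_2A$ gives all $S_1y_i$ and $S_2y_i$. By Gaussian concentration and (4), with probability $0.99$ we have $|S_1y_i'|\le2$ for all $i$, and $|\,|S_1t|-|t|\,|\le1$ on $2sB_1$.

Choose $\hat y_i\in sB_1$ with $|S_1(y_i-\hat y_i)|\le2$; the vector $y_i''$ shows that one exists. Then $|S_1(y_i''-\hat y_i)|\le4$, and so $|y_i-\hat y_i|\le6$. Use the estimate

$$sh_j^T\hat y_i+s\,(S_2h_j)^TS_2(y_i-\hat y_i).$$

By Bernstein's inequality, with probability $0.99$ all $n^2$ errors are at most $Cs\sqrt{(\ln n)/N}\le\varepsilon$. □

**Lemma 6:** *With $C\varepsilon^{-C}D\ln n$ products one can, with probability at least $0.97$, determine a function $\tilde\phi$ with $|\tilde\phi-\phi|\le C\varepsilon$ on $PK_0\times K_1$.*

**Proof:** For $\mu\ge0$, $y\in\mathbb R^n$ and $w\in\operatorname{range}P$, the Lagrangian of (8) is

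$$\mathcal L(x)=x^TMx+2b^Tx+\kappa+\mu(|x|^2-\rho^2)+2y^Tx-2\rho|y|_1/s+2w^T(x-u).$$

Put $M_\mu=M+\mu I$ and $z=b+y+w$. The minimum of $\mathcal L$ is

$$H=\kappa-\mu\rho^2-2\rho|y|_1/s-2w^Tu-z^TM_\mu^{-1}z.$$

There is $x_0\in K_0$ with $Px_0=u$. It is interior to $\rho K_0$, so $\phi=\max H$. Moreover,

$$H\le\mathcal L(x_0)\le C-2\varepsilon\mu-2\varepsilon|y|_1/s.$$

Hence optimal multipliers satisfy

$$\mu\le C/\varepsilon,\qquad|y|_1\le Cs/\varepsilon. \tag{10}$$

For these multipliers $z=-M_\mu\bar x$, where $\bar x$ solves (8), and so $z^TM_\mu^{-1}z\le C/\varepsilon$. Rounding $\mu$ up to a multiple of $\varepsilon$ preserves this bound and lowers $H$ by at most $\rho^2\varepsilon$. Call $(\mu,y,w)$ *admissible* if it satisfies (10) and $\mu$ is a multiple of $\varepsilon$.

For each of the $O(\varepsilon^{-2})$ admissible $\mu$, truncate the binomial series of $M_\mu^{-1/2}$ at degree $O(\varepsilon^{-1}\ln(1/\varepsilon))$. This gives a polynomial $R_\mu$ in $M$ with

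$$(1-\varepsilon^2)M_\mu^{-1}\preceq R_\mu^2\preceq(1+\varepsilon^2)M_\mu^{-1}.$$

For all $u$, $v$ and all admissible multipliers, the vector $z$ lies in $E+T$, where

$$E=\operatorname{range}P+\operatorname{range}(AP)+\operatorname{span}\{g\},\qquad T=AK_1+(Cs/\varepsilon)B_1.$$

Here $\dim E\le CD/\varepsilon^2$. Since $B_2/s\subset K_0$, we have $|sAh_i|\le s$. Thus $T$ is the convex hull of at most $4n^2$ vectors of length at most $Cs/\varepsilon$.

Put $\zeta=R_\mu z$, and let $\Pi$ project onto $(R_\mu E)^\perp$. The vector $\zeta/(1+|\zeta|)$ belongs to $(B_2\cap R_\mu E)+\Pi R_\mu T$. This set has Gaussian width at most $C\varepsilon^{-3/2}\sqrt{D\ln n}$. Take a new sketch $S$ with $C\varepsilon^{-C}D\ln n$ rows. By (4), Markov's inequality and a union bound over $\mu$, with probability $0.99$ we have $|\,|S\zeta|-|\zeta|\,|\le\varepsilon^2(1+|\zeta|)$ for all these $\zeta$. Consequently

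$$\big|\,|SR_\mu z|^2-z^TM_\mu^{-1}z\,\big|\le\tau\,(1+z^TM_\mu^{-1}z),\qquad\tau=C\varepsilon^2. \tag{11}$$

The matrices $SR_\mu$ and $SR_\mu A$ can be formed within the stated number of products, and they determine $SR_\mu z$. Let $\tilde H$ be $H$ with $z^TM_\mu^{-1}z$ replaced by $|SR_\mu z|^2$, and with $v^TAv$ replaced by the estimate of Lemma 5. Let $\tilde\phi$ be the supremum of $\tilde H$ over admissible multipliers.

Inserting the rounded optimal multipliers in (11) gives $\tilde\phi\ge\phi-C\varepsilon$. For arbitrary admissible multipliers, (11) gives

$$-|SR_\mu z|^2\le\tau-(1-\tau)z^TM_\mu^{-1}z\le\tau+2z^T\bar x+\frac{\bar x^TM_\mu\bar x}{1-\tau}.$$

Since $\bar x^TM_\mu\bar x\le C/\varepsilon$, it follows that $\tilde H\le\mathcal L(\bar x)+C\varepsilon\le\phi+C\varepsilon$. □

### 3.4 The Hard Case

If $\lambda<0$ and $|x|<1$, the function $F$ includes a decrease $\lambda(1-|x|^2)$ that has not yet been realized. In the Euclidean hard case one realizes it by moving to the boundary along an approximate eigenvector [11, 15]. Here the direction must also respect the bounds on the coordinates. The dimension of $Z_2$ was chosen so that (7) supplies such a direction.

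**Algorithm 1:**

1. Compute $Z_2$, $P$, $AP$ and $\lambda$ as in §3.2.
2. Determine $\tilde\phi$, and choose $(u,v)$ that minimizes it within $\varepsilon$.
3. Compute $b$, and solve (8) within $\varepsilon$ by $O(1/\varepsilon)$ projected gradient steps. Divide the result by $\rho$ to obtain $x\in K_0$.
4. If $\lambda=0$, return $x+v$.
5. Otherwise choose a unit vector $z\in Z_2$, orthogonal to $x$ and to $A(x+v)+g$, with $|z|_\infty\le\varepsilon/s$. Return $(x+\sqrt{1-|x|^2}\,z+v)/\rho$.

If a step is undefined because a random event has failed, the algorithm returns $0$.

**Theorem 1:** *For every integer $1\le D\le\sqrt n$, the region (5) satisfies $d(K)\ge D/3$. For every $0<\varepsilon\le1/2$, it has a $(k,\varepsilon)$-method with $k\le C\varepsilon^{-C}D\ln n$.*

**Proof:** The distance bound is (6), and the number of products follows from Lemmas 4–6. All the required events hold with probability at least $0.95$.

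Dividing by $\rho$ in Step 3 moves the point by an element of $\varepsilon K_0$, which changes $F$ by at most $C\varepsilon$. By (9) and Lemma 6, therefore, $F(x,v)\le2\psi_*+C\varepsilon$. If $\lambda=0$, then $2\psi(x+v)\le F(x,v)$ and we are done.

If $\lambda<0$, put $t=\sqrt{1-|x|^2}$. Then $x+tz\in\rho K_0$, so the output lies in $K$. Since $z^TAz\le\nu=\lambda+8\varepsilon$,

$$2\psi(x+tz+v)=2\psi(x+v)+t^2z^TAz\le F(x,v)+8\varepsilon.$$

The last division by $\rho$ costs at most $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

## 4 Lower Bound Analysis

We now let $K$ be arbitrary. Each structure found in §2 will be turned into a difficult subproblem with $g=0$, so that the gradient gives no information about the negative curvature.

The first construction hides a sign vector in a random subspace, in the spirit of Bandeira, Kunisky and Wein [1]. A sign vector has a larger $\ell_p$ norm than a typical Gaussian vector of the same length when $p<2$. The same gap underlies hardness results in [3]. We prove unconditionally that few products cannot find the hidden vector.

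Let $0<\sigma<1$, $\alpha=\sqrt{1-\sigma^2}$ and $y=\alpha\xi+\sigma\gamma\in\mathbb R^m$. The density of $y$ relative to the standard Gaussian law is

$$\Lambda(w)=\mathbb E_\xi\ \sigma^{-m}\exp\Big(\frac m2-\frac{|\xi-\alpha w|^2}{2\sigma^2}\Big).$$

**Lemma 7:** *Let $w$ be Gaussian with arbitrary mean $\bar w$ and covariance $(1-\rho)\Pi$, where $0\le\rho\le1/8$ and $\Pi$ is an orthogonal projector of rank $m-j$. Then $\mathbb E\Lambda(w)\le\sigma^{-j}e^{m\rho^2}$.*

**Proof:** Put $s=\alpha^2\rho$ and $\Sigma=\sigma^2I+\alpha^2(1-\rho)\Pi$. Convolution of Gaussian densities gives

$$\mathbb E\Lambda(w)=e^{m/2}(\det\Sigma)^{-1/2}\,\mathbb E_\xi\exp\big(-\tfrac12(\xi-\alpha\bar w)^T\Sigma^{-1}(\xi-\alpha\bar w)\big).$$

We have $\Sigma\preceq(1-s)I$ and $\det\Sigma\ge\sigma^{2j}(1-s)^m$. Hence, with $u_i=\alpha\bar w_i/(1-s)$,

$$\mathbb E\Lambda(w)\le\sigma^{-j}\prod_{i=1}^m\Big[(1-s)^{-1/2}e^{-s/(2(1-s))}\Big]\Big[e^{-(1-s)u_i^2/2}\cosh u_i\Big].$$

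The first bracket is at most one. The convex conjugate of $\ln\cosh$ on $[-1,1]$ is $\sum_{l\ge1}t^{2l}/(2l(2l-1))\ge t^2/2+t^4/12$. Maximizing first over $u_i$, we find that the logarithm of the second bracket is at most

$$\max_t\Big(\frac{st^2}{2(1-s)}-\frac{t^4}{12}\Big)=\frac{3s^2}{4(1-s)^2}\le\rho^2.\qquad\square$$

The bound does not depend on the mean. This is what allows us to handle adaptive products.

**Lemma 8:** *Let $2\le r\le m$ and $M=yy^T+G_0^TG_0$, where $G_0$ is an $(r-1)\times m$ standard Gaussian matrix independent of $y$. If a procedure makes at most $k$ products with $M$ and returns $z\in\mathbb R^m$, then*

$$\mathbb P\Big\{(y^Tz)^2>\frac r{8m}\,z^TMz\Big\}\le\Big(\frac{\sqrt2}\sigma\Big)^{k+1}e^{-r^2/(64m)}.$$

**Proof:** Fix the internal randomness of the procedure, and put $\delta=r/(8m)$. Under a measure $\mathbb P_0$, let $G$ be an $r\times m$ standard Gaussian matrix and $\theta$ an independent uniform unit vector in $\mathbb R^r$. Define $d\mathbb P_1=\Lambda(G^T\theta)\,d\mathbb P_0$. Under $\mathbb P_1$, the pair $(G^T\theta,G^TG)$ has the law of $(y,M)$.

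Run the procedure on $G^TG$. Let $z_1,\dots,z_k$ be its queries, and put $z_{k+1}=z$. Define

$$V_t=\operatorname{span}\{z_1,\dots,z_t\},\qquad U_t=GV_t,\qquad\rho_t=|\Pi_{U_t}\theta|^2,\qquad\rho_0=0.$$

Let $\mathcal F_t$ be generated by $\theta$, the vectors $Gz_i$ for $i\le t$, and the vectors $G^T(Gz_i)$ for $i<t$. Given the preceding observations, each of these observations is linear in $G$. By successive Gaussian conditioning, the law of $G$ given $\mathcal F_t$ under $\mathbb P_0$ is that of a known matrix plus $\Pi_{U_{t-1}^\perp}\tilde G\,\Pi_{V_t^\perp}$, with $\tilde G$ standard Gaussian. Thus $G^T\theta$ is conditionally Gaussian with covariance $(1-\rho_{t-1})\Pi_{V_t^\perp}$.

The event $E_t=\{\rho_{t-1}\le\delta<\rho_t\}$ belongs to $\mathcal F_t$. Lemma 7 therefore gives

$$\mathbb P_1(E_t)\le\sigma^{-(k+1)}e^{m\delta^2}\,\mathbb P_0(E_t).$$

These events partition $\{\rho_{k+1}>\delta\}$, so the same inequality holds for that event.

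Under $\mathbb P_0$, the space $U_{k+1}$ is independent of $\theta$. Write $\theta=\gamma/|\gamma|$ and apply Jensen's inequality to $|\gamma|^2$. This gives

$$\mathbb E_0\,e^{r\rho_{k+1}/4}\le\mathbb E_0\,e^{|\Pi_{U_{k+1}}\gamma|^2/4}\le2^{(k+1)/2}.$$

Hence $\mathbb P_1\{\rho_{k+1}>\delta\}\le(\sqrt2/\sigma)^{k+1}e^{m\delta^2-r\delta/4}$, which is the stated bound. Finally, $Gz\in U_{k+1}$ implies $(\theta^TGz)^2\le\rho_{k+1}|Gz|^2$. □

**Lemma 9:** *If $K$ has a $(k,\varepsilon)$-method with $0<\varepsilon\le1/600$, then $T_2(X^*)\le C\varepsilon^{-6}\sqrt k\,n^{100\varepsilon}$.*

**Proof:** Put $\eta=100\varepsilon$, $1/p=1/2+\eta$ and $m=\lceil C_1k\varepsilon^{-5}\rceil$, where $C_1$ is a large absolute constant. If the conclusion fails, Lemma 2 and a rescaling give $Y:\mathbb R^m\to X^*$ with

$$(1-\varepsilon)\,m^{-1/p}|a|_p\le\|Ya\|_*\le m^{-1/p}|a|_p\le|a|/\sqrt m.$$

The set $Z=Y^TK$ then has $\operatorname{rad}(Z)\le m^{-1/2}$. Hölder's inequality between the first two moments gives

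$$\omega(Z)=\mathbb E\|Y\gamma\|_*\le(\mathbb E|\gamma_1|^p)^{1/p}\le(2/\pi)^\eta\le1-40\varepsilon.$$

Take $M$ from Lemma 8 with $\sigma=\varepsilon$ and $r=\lfloor\varepsilon^2m\rfloor$. Run the method on $A=-\frac14YMY^T$ and $g=0$. A product with $A$ costs one product with $M$, and $\psi(x)=-\frac18z^TMz$ for $z=Y^Tx$.

Let $R=\max_{z\in Z}|G_0z|$. By (3), $\mathbb ER\le1-39\varepsilon$, and $R$ is $m^{-1/2}$-Lipschitz in $G_0$. By Gaussian concentration and Lemma 8, for large $C_1$ the following hold together with probability at least $0.9$:

- $R\le1-38\varepsilon$;
- the Gaussian vector in the definition of $y$ satisfies $|\gamma|\le2\sqrt m$;
- the output satisfies $(y^Tz)^2\le\varepsilon\,z^TMz$.

On this event $1-4\varepsilon\le\|Yy\|_*\le1+2\varepsilon$, and so

$$1-8\varepsilon\le\max_{z\in Z}z^TMz\le4.$$

Since $M$ is positive semidefinite, the upper bound shows that the problem is normalized. But the output has

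$$z^TMz\le R^2/(1-\varepsilon)\le1-37\varepsilon.$$

Its error is therefore at least $29\varepsilon/8$. Thus, with probability at least $0.9$, the problem is normalized and the method fails. This probability can be at most $1/3$, a contradiction. □

The second construction is a planted spike in Gaussian noise, as in [16]. The spike is placed on one of the vectors of Lemma 3.

**Lemma 10:** *If $K$ has a $(k,\varepsilon)$-method with $\varepsilon\le1/600$, then $C_2(X^*)\le C\sqrt k\,\ln n$.*

**Proof:** Take $\beta$, $m$ and $Y$ from Lemma 3, and put $Z=Y^TK$. Then $\operatorname{rad}(Z)\le\sqrt2$ and $\omega(Z)\le\sqrt{2m}/\beta$. Let $W=G+G^T$, where $G$ is standard Gaussian of order $m$, and put $\lambda=2400\,\omega(Z)$. By (3) and Markov's inequality, with probability at least $0.95$,

$$\max_{z,z'\in Z}|z^TWz'|\le120\,\omega(Z)=\lambda/20. \tag{12}$$

Put $M_0=W$ and $M_i=W+\lambda e_ie_i^T$ for $1\le i\le m$. Let $\mathbb P_i$ be the law of a run of the method on $A=-YM_iY^T/(3\lambda)$ and $g=0$. For its output $x$, write $z=Y^Tx$ and $F_i=\{(e_i^Tz)^2>2/3\}$.

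If $i\ge1$ and (12) holds, the problem is normalized and $\max_Zz^TM_iz\ge0.95\lambda$. A successful output then has $z^TM_iz\ge0.94\lambda$, and hence $(e_i^Tz)^2\ge0.89$. Thus $\mathbb P_i(F_i)\ge0.6$. On the other hand, $|z|^2\le2$ implies $\sum_i\mathbb P_0(F_i)\le2$.

The products can be simulated by applying $M_i$ to at most $k$ adaptively chosen orthonormal vectors $q_t$. Let $\Pi$ project onto the orthogonal complement of $q_1,\dots,q_{t-1}$. By symmetry, $(I-\Pi)M_iq_t$ is determined by earlier answers. Given those answers, $\Pi M_iq_t$ is Gaussian with covariance $2(\Pi+q_tq_t^T)$. Its mean is $0$ for $i=0$ and $\lambda(e_i^Tq_t)\Pi e_i$ otherwise. The chain rule for relative entropy gives

$$\frac1m\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{\lambda^2}{4m}\,\mathbb E_0\sum_{t,i}(e_i^Tq_t)^2\le\frac{\lambda^2k}{4m}\le\frac{Ck}{\beta^2}.$$

By Pinsker's inequality, $0.6\le2/m+C\sqrt k/\beta$. Since $m\ge c\beta^2$, this forces $\beta\le C\sqrt k$. □

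The main result follows.

**Theorem 2:** *Let $K$ be the unit ball of any norm on $\mathbb R^n$, and let $0<\varepsilon\le1/600$. If $K$ has a $(k,\varepsilon)$-method, then*

$$d(K)\le C\,\varepsilon^{-6}\,k\,n^{100\varepsilon}\ln n.$$

*This holds even if the method is required to succeed only when $g=0$.*

**Proof:** Multiply the bounds of Lemmas 9 and 10, and apply Lemma 1. □

**Corollary:** *Let $K^{(n)}\subset\mathbb R^n$ be a sequence of unit balls, and put $\varepsilon_n=1/(600\ln n)$.*

*(i) If the $K^{(n)}$ have $(k,\varepsilon)$-methods with $k$ polynomial in $\ln n$ and $1/\varepsilon$, then $d(K^{(n)})\le(\ln n)^{O(1)}$.*

*(ii) If for every fixed $\varepsilon>0$ they have $(n^{o(1)},\varepsilon)$-methods, then $d(K^{(n)})=n^{o(1)}$.*

*(iii) For $k\ge C(\ln n)^C$, the supremum of $d(K)$ over the unit balls in $\mathbb R^n$ that have a $(k,\varepsilon_n)$-method equals $\min\{k,\sqrt n\}$, up to a factor $C(\ln n)^C$.*

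**Proof:** At accuracy $\varepsilon_n$, Theorem 2 reads $d(K)\le Ck\ln^7n$. This gives (i) and, with John's theorem, the upper bound in (iii). The lower bound in (iii) is Theorem 1. For (ii), apply Theorem 2 with arbitrarily small fixed $\varepsilon$. □

## 5 Running Time

We now give the solver all entries of $A$ and ask only for the optimal value. Transferring hardness through $\ell_p$ subspaces is an idea of [4]. Here it must be done in both $X$ and $X^*$, with $p$ tending to $2$. The next lemma supplies the gap needed for subspaces of $X$.

**Lemma 11:** *Let $2<q\le3$, $0<\sigma\le1/2$ and $0<\nu<1$. There are $\kappa\ge c(q-2)$, an integer $N\le C(j/\nu)^C$ and a matrix $B\in\mathbb R^{N\times j}$ such that, for all unit vectors $a\in\mathbb R^j$,*

$$\Big|\,|Ba|_q^q-\mathbb E|\gamma_1|^q+\kappa\sigma^4\sum_ia_i^4\,\Big|\le C\sigma^6+\nu.$$

**Proof:** Put $\alpha=\sqrt{1-\sigma^2}$, $y=\alpha\gamma+\sigma\xi$ and $f(t)=\mathbb E|t+\alpha\gamma_1|^q$. Let $H_4(t)=t^4-6t^2+3$. Gaussian integration by parts gives

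$$f^{(4)}(0)=\alpha^{q-4}q(q-2)\,\mathbb E|\gamma_1|^q,$$

$$f^{(6)}(t)=\alpha^{-4}q(q-1)\,\mathbb E\big[(|t+\alpha\gamma_1|^{q-2}-|t|^{q-2})H_4(\gamma_1)\big].$$

Since $0<q-2\le1$, the second formula shows that $|f^{(6)}|\le C$.

We have $\mathbb E|a^Ty|^q=\mathbb Ef(\sigma a^T\xi)$ and $\mathbb E|\gamma_1|^q=\mathbb Ef(\sigma\gamma_1)$. The variable $a^T\xi$ is symmetric, with variance one, fourth moment $3-2\sum a_i^4$ and sixth moment at most $15$. By Taylor's theorem, with $\kappa=f^{(4)}(0)/12$,

$$\mathbb E|a^Ty|^q=\mathbb E|\gamma_1|^q-\kappa\sigma^4\sum a_i^4+O(\sigma^6).$$

Let the rows of $B$ be $N^{-1/q}y_l^T$, for independent copies $y_l$ of $y$. Symmetrization and the contraction principle give

$$\mathbb E\sup_{|a|=1}\big|\,|Ba|_q^q-\mathbb E|a^Ty|^q\big|\le\frac{C\,\mathbb E\max_l|y_l|^q}{\sqrt N}\le\frac{C(j+\ln N)^{3/2}}{\sqrt N}.$$

This is at most $\nu$ for some $N\le C(j/\nu)^C$, so a suitable realization exists. □

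Call a sequence of unit balls $K^{(n)}$ *well scaled* if $B_2/n\subset K^{(n)}\subset nB_2$. All $\ell_p$ balls are well scaled, and any sequence becomes so after a linear change of variables. A *fully polynomial scheme* computes $\psi_*$ within $\varepsilon$ for every normalized problem with rational data, in time polynomial in the input length and $1/\varepsilon$.

**Theorem 3:** *Suppose that a well-scaled sequence $K^{(n)}$ has a fully polynomial scheme. Whenever $d(K^{(n)})\ge C(m\ln n)^C$, satisfiability of 3-CNF formulas with $m$ clauses is decided by a Boolean circuit of size $n^{O(1)}$. Consequently:*

*(i) If $d(K^{(n)})\ge n^{a}$ for some $a>0$ and all large $n$, then $\mathrm{NP}\subset\mathrm{P/poly}$.*

*(ii) If 3-SAT requires circuits of size $2^{m^a}$ for some $a>0$ and all large $m$, then $d(K^{(n)})\le(\ln n)^{O(1)}$.*

**Proof:** Write $K=K^{(n)}$ and $d=d(K)$. Put $\eta=1/(6\ln n)$, $1/p=1/2+\eta$ and $1/q=1/2-\eta$, so that $n^\eta\le2$.

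Represent the literals of a formula by real variables and their negatives. Introduce one more variable $t$. For each clause, with literals $l_1,l_2,l_3$, introduce two new variables $u,u'$ and the equation

$$l_1+l_2+l_3+u+u'=t.$$

After padding there are $j=5m+1$ variables. Let $V$ be the solution space and $\Pi$ its orthogonal projector. The formula is satisfiable exactly when $V$ contains a sign vector.

Suppose that it does not, and let $a\in V$ with $|a|^2=j$. The vector of signs of $a$ violates some equation by at least $2$, so $|\,|a_i|-1|\ge1/3$ for some $i$. The function $u^{p/2}$ is concave, with second derivative at most $-c\eta$ on $[4/9,16/9]$. Comparing it with its tangent at $1$, and using $\sum a_i^4=j+\sum(a_i^2-1)^2$, we obtain

$$\sum|a_i|^p\le j-c\eta,\qquad\sum a_i^4\ge j+\tfrac14. \tag{13}$$

For a sign vector both sums equal $j$. By Lemma 1, at least one of $T_2(X^*)$ and $T_2(X)$ is at least $\sqrt d$. We divide the analysis into these two cases.

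First suppose that $T_2(X^*)\ge\sqrt d$. Lemma 2 gives $Y:\mathbb R^j\to X^*$ with $\delta$ a small multiple of $\eta/j$. For $Q=j^{1-2/p}\,Y\Pi Y^T$,

$$\max_{x\in K}x^TQx=\max\{j^{-2/p}\|Ya\|_*^2:a\in V,\ |a|^2=j\}.$$

This is at least $(1-\delta)^2$ for a satisfiable formula. By (13), it is at most $1-c\eta/j$ otherwise. The two ranges are separated by a constant multiple of $\eta/j$.

Now suppose that $T_2(X)\ge\sqrt d$. Note that $q-2\ge4\eta$. Apply Lemma 11 with $\sigma^2$ a small multiple of $\eta/j^2$, and $\nu$ a small multiple of $\eta\sigma^4/j^2$. Consider

$$\Theta=\max_{a\in V,\,|a|=1}|Ba|_q^2=\max_{|h|_p\le1}|\Pi B^Th|^2.$$

By Lemma 11 and (13), $\Theta$ lies between two positive absolute constants, and its values for satisfiable formulas exceed its values for unsatisfiable ones by at least $c\nu$.

Both $N$ and $1/\nu$ are polynomial in $m\ln n$. Hence Lemma 2 gives $Y:\mathbb R^N\to X$ with $\delta$ a small multiple of $\nu$. Let $Y^\dagger$ be its Moore–Penrose inverse, and define $Q$ by

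$$x^TQx=|\Pi B^TY^\dagger x|^2-L\,|x-YY^\dagger x|^2,\qquad L=Cn^2/\delta.$$

The maximum $\Theta'$ of this form on $K\cap\operatorname{range}Y$ lies between $\Theta$ and $(1-\delta)^{-2}\Theta$. For $x\in K$, put $e=|x-YY^\dagger x|$. Then $\|YY^\dagger x\|\le1+ne$, and

$$x^TQx\le\Theta'(1+ne)^2-Le^2\le\Theta'+\delta.$$

Thus the values of $\max_Kx^TQx$ are again separated by a constant multiple of $\nu$.

In both cases the separation is at least $n^{-C}$, because $m\le d\le\sqrt n$. Since $K$ is well scaled, all the matrices involved have norm at most $n^C$. Only $\Pi$ depends on the formula, and it is rational and computable in polynomial time. The remaining matrices and scalars, together with a separating threshold, depend only on $K$ and $m$. Round them to $O(\ln n)$ bits, keeping half of the separation, and build them into the circuit.

The problem with $A=-n^{-C}Q$ and $g=0$ is normalized. One call to the scheme with accuracy $n^{-O(1)}$ decides the formula, and the whole computation has a circuit of size $n^{O(1)}$.

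For (i), take $n$ to be a sufficiently large fixed power of $m$. For (ii), take $m=\lceil(\ln n)^{2/a}\rceil$. □

## 6 Conclusions

We have shown that the ellipsoidal constraint assumed by matrix-free trust-region algorithms is necessary, up to a quantified distortion. At accuracy $1/(600\ln n)$, a method with $k$ products confines a norm ball to distance about $k$ from an ellipsoid. Algorithm 1 attains this distance, up to logarithmic factors, until it reaches John's bound $\sqrt n$. Under a circuit lower bound for 3-SAT, polynomial running time confines well-scaled regions to polylogarithmic distance.

These conditions are necessary, and we do not claim that a small distance is sufficient for high accuracy. Algorithm 1 serves to establish the optimality of the bound on products. By Theorem 3, its regions with $D=n^{\Omega(1)}$ have no fully polynomial scheme unless $\mathrm{NP}\subset\mathrm{P/poly}$.

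Future work should identify which regions at polylogarithmic distance from an ellipsoid admit fast and accurate solvers. The powers of $\ln n$ and $1/\varepsilon$ in our bounds have not been optimized.
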